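\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\ol}{\overline}
\newcommand{\tQ}{\widetilde Q}

\title{\bf Sharp rates for the efficiency cost of the joint propensity and censoring score in a Gaussian--logistic survival model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The survival g-formula remains valid when the time-varying confounders are replaced by the product of the propensity score and the censoring score. We determine how much this multiplication raises the semiparametric variance bound when the scores are known and a fixed follow-up window is divided into $T$ periods. Our model has Gaussian autoregressive confounders, logistic treatment and censoring with capped joint odds, and a nondegenerate single-index hazard. The two linear predictors evolve autonomously, which is automatic with two confounders. The cost is of exact order $T^{-1/2}$, $T^{-3/10}$ or $1$, according to the innovation covariance of the two predictors. The rate $T^{-3/10}$ arises, for example, when the innovations are uncorrelated with unequal variances. No continuously differentiable scalar balancing score does better. With two confounders, we also find the exact order of the cost for augmented weighting estimators whose regressions use $m$ lagged scores and the sum of the earlier ones. In the $T^{-3/10}$ case, this cost vanishes if and only if $m/\sqrt T\to\infty$, and the best rate requires order $T^{4/5}$ lags.
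\end{abstract}

\section{Introduction}\label{sec:intro}

The g-formula \citep{Robins1986} expresses the survival curve under a treatment strategy through the event hazard and the law of the time-varying confounders. Modeling a confounder vector in every period is burdensome, and balancing scores \citep{Rosenbaum1983} offer a way to avoid it. \citet{AchyBrou2010} used the history of propensity scores for this purpose, and \citet{Mishra2019} studied a continuous-time balancing process. For censored outcomes, \citet{Chen2024} showed that one number per period still suffices. This number is the \emph{joint score}, the product of the propensity and censoring scores. They fit the resulting g-formula by Bayesian additive regression trees, and shorten the score history to a few recent values and a cumulative sum.

The theorems of \citet{Chen2024} concern identification. They leave open what is lost by merging two scores into one, and whether another scalar would lose less. It is known that conditioning on a propensity score can increase variance \citep{Hahn1998}. \citet{Rotnitzky2020} compare variances across time-dependent adjustment sets, and \citet{Choi2026} compare them across reductions of the confounders of a point treatment. These comparisons do not give the size of the loss as visits become frequent. That question is delicate, because the fluctuations of the joint score over time carry information about its two factors.

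Our first contribution is to answer it in a Gaussian--logistic model with known scores, specified in Assumptions \ref{asp:L}--\ref{asp:Y}. We prove matching upper and lower bounds, which show that the loss is of order $T^{-1/2}$, $T^{-3/10}$ or $1$. We also show that, in this model, every continuously differentiable scalar balancing score carries the same information as the joint score. The lower bounds therefore limit every smooth one-dimensional improvement of the construction. Our second contribution is to find, for two confounders, how many lags the regressions in an augmented weighting estimator must retain. Any fixed number leaves a loss bounded away from zero, even with the cumulative sum included. The two separate scores lose nothing and need no lags.

The proofs draw on ideas from filtering. The quadratic variation of an observed process is informative about a hidden state \citep{Crisan2009}, and a spot variance can be tracked with mean squared error of order $T^{-1/2}$ \citep{Nelson1994}. Our first rate is this classical one. The main new phenomenon occurs when the variance of the score is a two-to-one function of the hidden state. \citet{Fleming1989} and \citet{Picard1993} used quadratic variation to choose between the branches of a non-injective observation function under small noise. In our problem, the signal that separates the branches vanishes where they meet, and a shrinking neighborhood of that point determines the loss. To our knowledge, the resulting exponent $3/10$ is new.

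Section \ref{sec:setup} gives the model and reviews the variance bound, and Section \ref{sec:main} states the results. Section \ref{sec:recover} explains how the two scores are recovered from their product. Section \ref{sec:dis} discusses limitations. All proofs are in the Appendix.

\section{Notation, assumptions and efficiency bounds}\label{sec:setup}

\subsection{Notation and setup}

A follow-up window of unit length is divided into $T$ periods of length $\Delta=1/T$. In period $t=0,\ldots,T-1$ we observe, in order, confounders $L_t\in\bbR^d$, a binary treatment $A_t$, a censoring indicator $C_{t+1}$ and an event indicator $Y_{t+1}$. An overline denotes a history. Let $g$ be a sustained strategy, such as always treating, which prescribes $a_t^g$. Put
\[
R_t=\one(A_t=a_t^g,\ C_{t+1}=0),\qquad I_0=1,\qquad I_{t+1}=I_tR_t(1-Y_{t+1}).
\]
Thus $I_t=1$ for an individual who is adherent, uncensored and event-free at the start of period $t$. The joint score is $e_t=\bbP(R_t=1\mid\ol L_t,I_t=1)$, and $W_t=\prod_{s\le t}e_s$. Functions $b_t=b_t(\ol L_t)$ form a \emph{longitudinal balancing score} if, for every $t$, $R_t$ is independent of $\ol L_t$ given $\ol b_t$ and $I_t=1$. Equivalently, $e_t$ is almost surely a function of $\ol b_t$.

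The target is $\bbE(I_T/W_{T-1})$. Under consistency, positivity and weak sequential ignorability, it equals the counterfactual survival probability $\bbE(1-Y_T^g)$.

\subsection{Assumptions}

All parameters and functions introduced in the following assumptions stay fixed as $T$ grows.

\begin{assumption}[Confounders]\label{asp:L}
$L_0$ is a nondegenerate Gaussian vector. Given the past and $I_{t+1}=1$,
\[
L_{t+1}\sim\mathcal N\{L_t+\Delta(\mu+BL_t),\ \Delta\Sigma\},
\]
where $\Sigma$ is positive definite.
\end{assumption}

Let $\Lambda_t=(\Lambda_{A,t},\Lambda_{C,t})=(\alpha_0+\alpha^\top L_t,\ \gamma_0+\gamma^\top L_t)$. Consider logistic models in which deviation from $g$ has log odds $\log\Delta+\Lambda_{A,t}$, and subsequent censoring has log odds $\log\Delta+\Lambda_{C,t}$. Retaining both scores amounts to retaining $\Lambda_t$. Their product satisfies $(1-e_t)/e_t=\Delta\exp(u_t)$, where
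\begin{equation}\label{eq:u}
u_t=\log\{\exp(\Lambda_{A,t})+\exp(\Lambda_{C,t})+\Delta\exp(\Lambda_{A,t}+\Lambda_{C,t})\}.
\end{equation}
To keep the weights $1/W_t$ bounded, we compress these odds above a threshold, which may be arbitrarily high.

\begin{assumption}[Joint score]\label{asp:e}
We have $(1-e_t)/e_t=\Delta\exp\{H(u_t)\}$. The function $H$ is bounded above, has a continuous derivative with values in $(0,1]$, and is the identity on a half-line $(-\infty,u_{\max}]$. The vectors $\alpha$ and $\gamma$ are linearly independent, and $B^\top$ maps their span into itself.
\end{assumption}

The last condition says that $\Lambda_t$ is itself an autoregression. It always holds when $d=2$, and it holds in any dimension when $B$ is a multiple of the identity.

\begin{assumption}[Hazard]\label{asp:Y}
We have $\bbP(Y_{t+1}=0\mid\ol L_t,I_t=R_t=1)=\exp\{-\Delta\eta(\theta^\top L_t)\}$. The function $\eta$ and its derivative $\dot\eta$ are positive, bounded and continuous, and $\theta^\top\Sigma(\alpha-\gamma)\neq0$.
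\end{assumption}

The final condition excludes one hyperplane of coefficients $\theta$, and is used only for the lower bounds.

\subsection{Efficiency bounds: a brief review}

For bounded functions $q_t$ of $\ol L_t$, the augmented inverse probability weighted outcome is
\[
\varphi(q)=\frac{I_T}{W_{T-1}}-\sum_{t=0}^{T-1}\frac{I_t(R_t-e_t)}{W_t}\,q_t .
\]
Its mean is the target for every $q$. For a balancing score $b$, define
\begin{equation}\label{eq:V}
V_T(b)=\inf\{\Var\varphi(q):\ q_t\text{ is a function of }\ol b_t\text{ for every }t\}.
\end{equation}
Suppose that the confounders are replaced by $b$, and that the law of the retained record is unrestricted apart from the known probabilities $e_t$. Then $V_T(b)$ is the semiparametric variance bound \citep{Robins1994,Tsiatis2006}. For fixed $T$ and growing sample size, it bounds from below the asymptotic variance of every regular estimator based on those records, Bayesian or otherwise \citep[Chapter 25]{vdV1998}. Our assumptions describe the true law at which this bound is evaluated; the analyst does not impose them. The proofs use only definition \eqref{eq:V}.

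We have $V_T(L)\le V_T(\Lambda)\le V_T(e)$, and the first inequality is an equality when $d=2$. The cost of multiplying the two scores is $V_T(e)-V_T(\Lambda)$.

To describe a shortened history, let $\mathfrak e_t=\log\{e_t/(1-e_t)\}$. Define $V_{T,m}(e)$ as in \eqref{eq:V}, with $q_t$ restricted to functions of
\begin{equation}\label{eq:design}
\Big(\textstyle\sum_{s<t-m}\mathfrak e_s,\ \mathfrak e_{t-m},\ldots,\mathfrak e_t\Big),
\end{equation}
omitting negative indices. For $m=2$, this vector contains the design vector suggested in Section 4.2 of \citet{Chen2024}.

\section{The cost of a scalar balancing score}\label{sec:main}

We first show that there is no freedom in the choice of a smooth scalar score.

\begin{theorem}\label{thm:unique}
Under Assumptions \ref{asp:L}--\ref{asp:Y}, let $b$ be a longitudinal balancing score in which each $b_t$ is a real-valued, continuously differentiable function of $\ol L_t$. Then $\ol b_t$ and $\ol e_t$ determine each other almost surely for every $t$. In particular, $V_T(b)=V_T(e)$.
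\end{theorem}

The functions $b_t$ may depend on $t$, on $T$ and on the true law. \citet{Chen2024} showed that the joint score is the coarsest balancing score. Theorem \ref{thm:unique} adds that a smooth scalar score has no room for anything more. The proof is in Appendix \ref{app:unique}.

The cost depends on three quantities: $\sigma_A^2=\alpha^\top\Sigma\alpha$, $\sigma_C^2=\gamma^\top\Sigma\gamma$ and $\sigma_{AC}=\alpha^\top\Sigma\gamma$. Since $\alpha$ and $\gamma$ are linearly independent, exactly one of the following holds:
\[
\begin{array}{ll}
\text{Case I:}&\sigma_{AC}\ge\min(\sigma_A^2,\sigma_C^2);\\[2pt]
\text{Case II:}&\sigma_{AC}<\min(\sigma_A^2,\sigma_C^2)\ \text{ and }\ \sigma_A\ne\sigma_C;\\[2pt]
\text{Case III:}&\sigma_A=\sigma_C.
\end{array}
\]
We write $\asymp$ when the ratio of the two sides stays between positive constants for all large $T$. The constants depend on the model, but not on $T$ or $m$.

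\begin{theorem}\label{thm:main}
Under Assumptions \ref{asp:L}--\ref{asp:Y}, for any $d\ge2$,
\[
V_T(e)-V_T(\Lambda)\asymp
\begin{cases}
T^{-1/2}&\text{in Case I},\\
T^{-3/10}&\text{in Case II},\\
1&\text{in Case III}.
\end{cases}
\]
\end{theorem}

Outside Case III, frequent visits therefore make the product asymptotically as efficient as the pair. The approach is slow in Case II, which includes all uncorrelated or negatively correlated innovations with unequal variances. By Theorem \ref{thm:unique}, the same lower bounds hold for $V_T(b)-V_T(L)$, for every continuously differentiable scalar balancing score $b$.

The next result measures how much history this recovery takes.

\begin{theorem}\label{thm:lags}
Under Assumptions \ref{asp:L}--\ref{asp:Y} with $d=2$, uniformly over $1\le m\le T$,
\[
V_{T,m}(e)-V_T(L)\asymp
\begin{cases}
T^{-1/2}+1/m&\text{in Case I},\\
T^{-3/10}+\min(1,\sqrt T/m)&\text{in Case II},\\
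1&\text{in Case III}.
\end{cases}
\]
The upper bounds hold without the cumulative sum in \eqref{eq:design}.
\end{theorem}

A fixed order of dependence thus leaves a nonvanishing loss in all three cases. In Case II the loss vanishes exactly when $m/\sqrt T\to\infty$, and it reaches the full-history rate exactly when $m$ is at least of order $T^{4/5}$. By comparison, when $d=2$ the bound $V_T(L)$ is attained by regressions on the current pair $\Lambda_t$ alone. Theorems \ref{thm:main} and \ref{thm:lags} are proved in Appendices \ref{app:reduce}--\ref{app:lower}.

\section{Recovering the two scores from their product}\label{sec:recover}

\subsection{The hidden coordinate}

Choose affine coordinates $(X_t,N_t)\in\bbR^2\times\bbR^{d-2}$ for $L_t$, with $X_t=(y_t,z_t)$, in which the innovation covariance is $\Delta$ times the identity and
\[
\Lambda_{A,t}=\kappa y_t+k_1z_t,\qquad \Lambda_{C,t}=\kappa y_t+k_2z_t,\qquad \kappa>0,\quad k_1>k_2 .
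\]
To obtain them, take $z_t$ proportional to $\Lambda_{A,t}-\Lambda_{C,t}$ and apply Gram--Schmidt in the inner product $\Sigma$. Then $(k_1,k_2)$ is a positive multiple of $(\sigma_A^2-\sigma_{AC},\ \sigma_{AC}-\sigma_C^2)$.

Up to a term of order $\Delta$, the score \eqref{eq:u} is $u=\kappa y+\phi(z)$, where $\phi(z)=\log(e^{k_1z}+e^{k_2z})$. Let $w=d\phi/dz$, which increases from $k_2$ to $k_1$, and let $v=w^2$. Direct differentiation gives
\[
\frac{dw}{dz}=\beta(w)=(k_1-w)(w-k_2)=\beta_0+\beta_1w-w^2,\qquad \beta_0=-k_1k_2,\quad\beta_1=k_1+k_2 .
\]
In Case I, $w$ has constant sign. In Cases II and III, $k_2<0<k_1$. Case III is the case $\beta_1=0$.

The pair $(u,w)$ determines both scores. The variance of $u$ per unit time is $\kappa^2+w^2$, so the fluctuations of the score reveal $|w|$. In Cases II and III, they leave the sign of $w$ to be found.

For example, take $\Sigma$ equal to the identity, $\alpha=(1,0)^\top$ and $\gamma=(0,2)^\top$. If deviation accounts for a share $\pi$ of the total intensity of deviation and censoring, the variance rate is $\pi^2+4(1-\pi)^2$. The shares $0.7$ and $0.9$ give the same value, and the two branches meet at $\pi=0.8$.

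\subsection{A statistic for the sign}

The variance of $v$ per unit time splits into an even and an odd part:
\begin{equation}\label{eq:split}
4w^2\beta(w)^2=F(v)+J(w),\qquad F(v)=4v\{(\beta_0-v)^2+\beta_1^2v\},\quad J(w)=8\beta_1w^3(\beta_0-w^2).
\end{equation}
To estimate the odd part, take consecutive blocks $i=0,\ldots,n+1$, each of $\ell$ increments, and put $h=\ell\Delta$. Define
\begin{equation}\label{eq:Jhat}
\begin{aligned}
\widehat v_i&=\frac1h\sum_{s\in\text{block }i}(u_{s+1}-u_s)^2-\kappa^2,\qquad d_i=\widehat v_i-\widehat v_{i-1},\\
\widehat J&=\frac1{nh}\sum_{i=1}^n(d_i^2+2d_id_{i+1})-\frac1n\sum_{i=1}^nF(\widehat v_i).
\end{aligned}
\end{equation}
Differences of local variance estimates are the usual basis for estimating volatility of volatility \citep{Vetter2015}. The term $2d_id_{i+1}$ is the noise correction of \citet{Zhou1996}.

The exponent has the following heuristic explanation. When $|w|$ is about $r$, the useful block length is $h\approx\sqrt\Delta/r$, and the sign persists for a time of order $r^2$. There are then $n\approx r^3\sqrt T$ relevant blocks. The statistic $\widehat J$ has signal $r^3$ and noise $r^2/\sqrt n$, so it finds the sign once $r$ exceeds $T^{-1/10}$. Smaller values of $|w|$ occupy a fraction $T^{-1/10}$ of follow-up and produce squared errors of order $T^{-1/5}$. The product is $T^{-3/10}$.

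To show that no statistic does better, we construct two confounder paths with identical joint scores and nearly opposite values of $w$. One path is steered toward the mirror image of the other by a small feedback drift. The device of feedback followed by a change of measure comes from asymptotic coupling \citep{Hairer2002}.

\section{Discussion}\label{sec:dis}

In our model, the last step of the dimension reduction, from two scores to one, preserves identification but turns a first-order autoregression into a process whose efficient use requires a long history. No smooth scalar balancing score avoids the resulting loss. When the history has to be shortened, this is a reason to keep the propensity and censoring scores separate.

The results have several limits. First, they give orders as $T$ grows, with constants that need not be uniform near the boundaries between cases. They do not quantify the loss in a study with four or five periods. Second, the scores are treated as known. Estimating them in the same sample uses the discarded confounders and can change the variance \citep{Hahn2013}. Third, Theorem \ref{thm:lags} concerns augmented weighting, which remains unbiased when the regressions use a shortened history. We have not analyzed the bias of a plug-in g-formula fitted to \eqref{eq:design}. Exact constants, and linear predictors that do not evolve autonomously, remain open.

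\appendix
\section{Proofs}

Throughout, $T$ is large, and $c$ and $K$ are positive constants that depend only on the model and may change between lines. Since $u_t$ and $e_t$ determine each other, we call $u_t$ the score. As a function of $x=(y,z)$, it has first and second derivatives bounded uniformly in $T$, and $\kappa\le\partial_yu\le2\kappa$. Hence
\begin{equation}\label{eq:level}
u(x)=u(x')\quad\Longrightarrow\quad|x-x'|\le K|z-z'|.
\end{equation}
Moreover, $u-\kappa y-\phi(z)$ and its gradient are bounded by $K\Delta e^{K|x|}$.

\subsection{Proof of Theorem \ref{thm:unique}}\label{app:unique}

Given $I_t=1$, the law of $\ol L_t$ is equivalent to Lebesgue measure. The variables $(u_s,z_s,N_s)_{s\le t}$ are global smooth coordinates that range over a Euclidean space. Suppose inductively that $\ol b_{t-1}$ is a function of $\ol u_{t-1}$, which is vacuous for $t=0$. By the balancing property, $u_t=f(\ol u_{t-1},b_t)$ almost everywhere for some Borel function $f$. Thus $(\ol u_t,b_t)$ lies almost surely in a Lebesgue null subset of $\bbR^{t+2}$.

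Suppose that $b_t$ had a nonzero derivative at some point in a coordinate other than $u_0,\ldots,u_t$. Then $(\ol u_t,b_t)$ would be a submersion on an open set. Preimages of null sets under a submersion are null, which is a contradiction. So $b_t$ is a function of $\ol u_t$, completing the induction. The balancing property gives the converse. \qed

\subsection{Reduction to a prediction problem}\label{app:reduce}

Extend the autoregression $L_t$ to all periods, whether or not the individual remains under observation. Its means, covariances and inverse marginal covariances are bounded uniformly in $t$ and $T$. By Assumption \ref{asp:e}, $X_t$ is itself a Gaussian autoregression. We write its innovations as $\sqrt\Delta\,\xi_t$, where $\xi_t=(\xi_t^y,\xi_t^z)$ is standard normal. Put
\[
S_t=\exp\Big\{-\Delta\sum_{s<t}\eta(\theta^\top L_s)\Big\},\qquad Q_t=\bbE(S_T/S_t\mid L_t),\qquad
\tQ_t(\ol X_t)=\frac{\bbE(S_tQ_t\mid\ol X_t)}{\bbE(S_t\mid\ol X_t)} .
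\]
Then $c\le S_t\le1$ and $0\le\tQ_t\le1$. When $d=2$, $\tQ_t=Q_t$ depends on $X_t$ alone.

\begin{lemma}\label{lem:reduce}
Let $\omega_t=S_t(1-e_t)/W_t$. If each $q_t$ is a function of $\ol X_t$, then
\[
\Var\varphi(q)-V_T(\Lambda)=\sum_{t<T}\bbE\{\omega_t(\tQ_t-q_t)^2\}.
\]
Moreover, $\omega_t\le K\Delta$ everywhere, and $\omega_t\ge c\Delta$ when $X_t$ lies in a fixed compact set.
\end{lemma}

\begin{proof}
This is the usual orthogonal decomposition. Rearranging terms, with $Q_T=1$, gives
\[
\varphi(q)=Q_0+\sum_t\frac{I_tR_t}{W_t}\{(1-Y_{t+1})Q_{t+1}-Q_t\}+\sum_t\frac{I_t(R_t-e_t)}{W_t}(Q_t-q_t).
\]
The summands are martingale differences at distinct steps of the observation sequence. Also $\bbE\{I_tf(\ol L_t)\}=\bbE\{W_{t-1}S_tf(\ol L_t)\}$, with $W_{-1}=1$. Hence $\Var\varphi(q)=\Var\varphi(Q)+\sum_t\bbE\{\omega_t(Q_t-q_t)^2\}$.

Since $\omega_t/S_t$ is a function of $\ol X_t$, the $\omega_t$-weighted projection of $Q_t$ on functions of $\ol X_t$ is $\tQ_t$. Pythagoras' theorem gives the identity. The bounds follow from $\omega_t=\Delta S_te^{H(u_t)}/W_{t-1}$ and $1\le1/W_{t-1}\le(1+K\Delta)^T$.
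\end{proof}

For a path $\ol x_t$, write $\|\ol x_t\|=|x_0|+\Delta\sum_{s<t}|x_s|$. Let $\vartheta=(\vartheta_y,\vartheta_z)$ be the coefficient of $X_t$ in $\theta^\top L_t$. The number $\vartheta_z$ is a positive multiple of $\theta^\top\Sigma(\alpha-\gamma)$, so it is nonzero.

\begin{lemma}\label{lem:Q}
We have $|\tQ_t(\ol x_t)-\tQ_t(\ol x_t')|\le K(|x_t-x_t'|+\|\ol x_t-\ol x_t'\|)$. For $1\le t<T$,
\[
\nabla_{x_t}\tQ_t=-\chi_t\,(\vartheta+\varrho_t),\qquad |\varrho_t|\le K(1-t\Delta),
\]
where the scalar $\chi_t$ satisfies $\chi_t\ge c_M(1-t\Delta)$, for some $c_M>0$, whenever $|x_t|+\|\ol x_t\|\le M$.
\end{lemma}

\begin{proof}
Regress $N_0$ on $X_0$ and solve the linear recursion for $N_s$. This writes $N_s$ as $N_s^\circ$ plus a linear function of $\ol X_s$ bounded by $K\|\ol X_s\|$. Here $N^\circ$ is a Gaussian process with bounded moments, independent of $X$. Differentiating $Q_t$ in the original coordinates gives
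\[
\nabla Q_t=-\Delta\sum_{s=t}^{T-1}\bbE\{(S_T/S_t)\,\dot\eta(\theta^\top L_s)\mid L_t\}\,(\mathrm{Id}+\Delta B^\top)^{s-t}\theta ,
\]
which is bounded. For fixed $N^\circ$, both $S_t$ and $Q_t$ therefore satisfy the stated Lipschitz bound. So does $\tQ_t$, because $S_t\ge c$.

For $t\ge1$, neither $S_t$ nor $N_t$ depends on $x_t$. In the display, the scalar weights are positive, and each vector is within $K(1-t\Delta)$ of $\theta$. Averaging over $N^\circ$ gives the form of the gradient. If $|x_t|+\|\ol x_t\|\le M$, each $L_s$ with $s\ge t$ lies in a fixed compact set with conditional probability at least $1/2$. On that set $\dot\eta(\theta^\top L_s)$ is bounded below, which gives the bound on $\chi_t$.
\end{proof}

\subsection{The upper bounds}\label{app:upper}

\begin{lemma}\label{lem:recover}
Let $X$ and $X'$ be two copies of the autoregression, coupled so that their scores agree in $m+1$ given consecutive periods, where $m\ge1$. For each of these periods $j$,
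\[
\bbE|X_j-X_j'|^2\le
\begin{cases}K(T^{-1/2}+1/m)&\text{in Case I},\\ K\{T^{-3/10}+\min(1,\sqrt T/m)\}&\text{in Case II}.\end{cases}
\]
\end{lemma}

\begin{proof}
By \eqref{eq:level}, it suffices to bound $\bbE(z_j-z_j')^2$. For a window starting at $t_0$, write $O(a)$ for a variable whose conditional $L^p$ norm given $X_{t_0}$ is at most $K_pe^{K_p|X_{t_0}|}a$ for every $p$. Such bounds multiply, by H\"older's inequality, and imply the unconditional bound $K_pa$. By Burkholder's inequality, a sum of $n$ martingale differences of size $O(a)$ is $O(\sqrt n\,a)$.

For $s\le s'$ in the window, $w_{s'}-w_s=O(\sqrt{(s'-s)\Delta})$, and Taylor's formula gives
\begin{align}
\Delta^{-1}(u_{s+1}-u_s)^2&=(\kappa\xi^y_{s+1}+w_s\xi^z_{s+1})^2+O(\sqrt\Delta),\label{eq:T1}\\
v_{s'}-v_s&=2w_s\beta(w_s)\sqrt\Delta\textstyle\sum_{s<i\le s'}\xi^z_i+O\{(s'-s)\Delta\}.\label{eq:T2}
\end{align}
The first term in \eqref{eq:T1} has conditional mean $\kappa^2+v_s$. Hence, on a single block of $\ell$ increments containing $j$, the estimate $\widehat v$ in \eqref{eq:Jhat} equals $v_j+O(\ell^{-1/2}+\sqrt{\ell\Delta})$. Both copies have the same $\widehat v$. Taking $\ell=\min(m,\lceil\sqrt T\rceil)$ yields
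\begin{equation}\label{eq:v}
\{\bbE(v_j-v_j')^4\}^{1/2}\le K(T^{-1/2}+1/m).
\end{equation}

In Case I, $v$ is monotone in $z$ with $|dv/dz|=2|w|\beta(w)\ge ce^{-K|z|}$. Thus $|z_j-z'_j|\le Ke^{K(|z_j|+|z_j'|)}|v_j-v_j'|$, and the claim follows from \eqref{eq:v} and Cauchy--Schwarz.

In Case II, define $\rho$ by $\rho^3=T^{-3/10}+8\sqrt T/m$, so that $\sqrt\Delta\le\rho^5$. We may assume that $\rho\le r_1:=\min(1,k_1,-k_2)/2$, since otherwise the claim is trivial. Then the right side of \eqref{eq:v} is at most $K\rho^5$. For small $r$, the set $\{|w|\le r\}$ is a strip of width at most $Kr$. So for each fixed $a$, all $s$ and all $r>0$,
\begin{equation}\label{eq:strip}
\bbE\{e^{a|X_s|}\one(|w_s|\le r)\}\le K_a\,r .
\end{equation}

\emph{Step 1: the error of $\widehat J$.} For $\rho\le r\le2\max(k_1,-k_2)$, take $\ell=\lceil\sqrt T/r\rceil$ and $n=\lceil r^{1/2}\rho^{-5/2}\rceil$ in \eqref{eq:Jhat}. Then $(n+2)\ell\le8\sqrt T/\rho^3\le m$, so the blocks fit into a window of common scores that contains $j$. Let this window start at $t_0$. We have
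\begin{equation}\label{eq:tuning}
h\asymp\sqrt\Delta/r,\qquad 1/n+nh\le Kr^2(\rho/r)^{5/2}\le Kr^2 .
\end{equation}
Work on the event $|w_{t_0}|\le2r$, where $w_s=O(r)$ throughout the window. Let the subscript $(i)$ denote the start of block $i$, and put $U_i=\widehat v_i-v_{(i)}$ and $U_i^*=v_{(i+1)}-\widehat v_i$. Since $\ell^{-1/2}\asymp r\sqrt h$ and $\sqrt\Delta\le Kh$, equations \eqref{eq:T1} and \eqref{eq:T2} show that $U_i$ and $U_i^*$ are $O(r\sqrt h)$. They also show that their conditional means at the start of block $i$ are $O(h)$.

From $d_i=U_i+U^*_{i-1}$ we obtain the identity
\begin{align*}
\sum_{i=1}^n(d_i^2+2d_id_{i+1})={}&\sum_{i=1}^n(v_{(i+1)}-v_{(i)})^2+(U_0^*)^2-(U_n^*)^2\\
&+2\sum_{i=1}^nU^*_{i-1}(U_i+U_i^*)+2\sum_{i=1}^n(U_i+U^*_{i-1})U_{i+1}.
\end{align*}
In each product on the second line, the first factor is known at the start of the block of the second factor. Each product is therefore a martingale difference of size $O(r^2h)$ plus a term $O(rh^{3/2})$. By \eqref{eq:T2}, the same is true of $(v_{(i+1)}-v_{(i)})^2-4hw_{(i)}^2\beta(w_{(i)})^2$.

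Next, $F(\widehat v_i)-F(v_{(i)})=O(r\sqrt h)$. Since $|J(w)-J(w')|\le K(w^2+w'^2)|w-w'|$, we also have $J(w_{(i)})-J(w_j)=O(r^2\sqrt{nh})$. Combining these bounds with \eqref{eq:split} and \eqref{eq:tuning},
\begin{equation}\label{eq:Jerr}
\widehat J-J(w_j)=O\big(r^2/\sqrt n+r\sqrt h+r^2\sqrt{nh}\big)=O\{r^3(\rho/r)^{5/4}\}.
\end{equation}
Here $r\sqrt h\le Kr^2/\sqrt n$ because $nh\le Kr^2$.

Gaussian regression gives $\bbE\{(z_j-z_{t_0})^4\mid X_j\}\le K(nh)^2(1+|X_j|)^4$. By \eqref{eq:strip} and \eqref{eq:tuning}, it follows that $\bbP(|w_j|\le r,\ |w_{t_0}|>2r)\le Kr(\rho/r)^5$. On the event $|w_{t_0}|\le2r$, apply Markov's inequality to the fourth power of \eqref{eq:Jerr}, and then use \eqref{eq:strip}. For any fixed $c>0$, this gives
\begin{equation}\label{eq:tail}
\bbP\{|w_j|\le r,\ |\widehat J-J(w_j)|\ge cr^3\}\le Kr(\rho/r)^5 .
\end{equation}

\emph{Step 2: equal signs or small values.} Let $w_{\max}=\max(|w_j|,|w_j'|)$. When $w_{\max}\le r_1$, we have $|z_j-z_j'|\le Kw_{\max}$. By \eqref{eq:strip}, the event $w_{\max}\le\rho$ therefore contributes at most $K\rho^3$ to $\bbE(z_j-z_j')^2$.

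If $w_{\max}>\rho$ and $w_jw_j'\ge0$, then $|w_j-w_j'|\le|v_j-v_j'|/\rho$. Since $dw/dz\ge ce^{-K|z|}$, Cauchy--Schwarz and \eqref{eq:v} bound the contribution of this event by $K\rho^5/\rho^2=K\rho^3$.

\emph{Step 3: opposite signs.} Suppose that $w_jw_j'<0$ and $w_{\max}>\rho$. Because $k_1\ne-k_2$, we can fix $r_2$ with $\min(k_1,-k_2)<r_2<\sqrt{\beta_0}$. If $w_{\max}>r_2$, the smaller of the two moduli is below $\min(k_1,-k_2)$, so $|v_j-v_j'|\ge c$. By \eqref{eq:v}, this has probability at most $K\rho^5$.

If $w_{\max}\le r_2$, then $J(w_j)$ and $J(w_j')$ have opposite signs and differ by at least $cw_{\max}^3$. The two copies share $\widehat J$, so one of them incurs at least half of this error. By \eqref{eq:tail}, the part of this event with $r/2<w_{\max}\le r$ has probability at most $Kr(\rho/r)^5$.

Summing over $r=2\rho,4\rho,\ldots$, the range $w_{\max}\le r_1$ contributes at most $K\sum_r\rho^5/r^2\le K\rho^3$. The range $w_{\max}>r_1$ has total probability at most $K\rho^5$. By H\"older's inequality, it contributes at most $(\bbE|z_j-z_j'|^5)^{2/5}(K\rho^5)^{3/5}\le K\rho^3$.
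\end{proof}

To deduce the upper bounds in Theorems \ref{thm:main} and \ref{thm:lags}, let $q_t$ be the conditional mean of $\tQ_t$ given the last $\min(m,t)+1$ scores. For Theorem \ref{thm:main}, take $m=T$. Let $X'$ be a conditionally independent copy of $X$ given these scores. Then
\[
\bbE(\tQ_t-q_t)^2=\tfrac12\,\bbE\{\tQ_t(\ol X_t)-\tQ_t(\ol X'_t)\}^2 .
\]
By Lemma \ref{lem:Q}, this is at most a constant times the bound of Lemma \ref{lem:recover}, with $\min(m,t)$ in place of $m$. When $d=2$, only $j=t$ is needed. Now sum over $t$ using Lemma \ref{lem:reduce}. The periods $t<m$ add at most $K(\log T)/T$ in Case I and $KT^{-1/2}\log T$ in Case II, both of smaller order than the stated rates. In Case III, the bound $0\le\tQ_t\le1$ suffices. \qed

\subsection{Two paths with the same scores}\label{app:couple}

Fix $w_*\in(k_2,k_1)$ with $\vartheta_z-\vartheta_yw_*/\kappa\ne0$. In Cases II and III, take $w_*=0$. Let $z_*$ be the corresponding value of $z$. Fix a small $r_0\le1$ with $[w_*-r_0,w_*+r_0]\subset(k_2,k_1)$. For $r\le r_0$, define
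\[
\calO_r=\{|y|\le2,\ |w-w_*|\le r\},\qquad \calO_r^-=\{|y|\le1,\ |w-w_*|\le r/2\}.
\]

\begin{lemma}\label{lem:couple}
Let $n\le T$, and let $x,x'\in\calO_r^-$ have the same score. For each of (a) and (b), there is a coupling of the autoregressions started at $x$ and $x'$ with the following property. Outside an event of probability at most $K(\sqrt{n\Delta}/r+\sqrt{\mathcal E})$, both paths stay in $\calO_r$ for $n$ steps, their scores agree at all these steps, and the stated conclusion holds.
\begin{enumerate}
\item[(a)] Let $\delta_0=w(x')-w(x)$ and let $\delta_1,\ldots,\delta_n$ be real numbers. The conclusion is that $w_i'-w_i=\delta_i$ for all $i\le n$, with $\mathcal E=\sum_{i<n}\{\delta_i^2+(\delta_{i+1}-\delta_i)^2/\Delta\}$.
\item[(b)] In Case II or III, let $r\ge\Delta^{1/4}$ and $|w(x)+w(x')|\le2\Delta^{1/4}$. The conclusion is that $|w_n+w_n'|\le\Delta^{1/5}$, with $\mathcal E=r+\beta_1^2nr^3\sqrt\Delta+\Delta^{1/5}$.
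\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a reference chain.} Modify the function $w(z)$ outside $\{|w-w_*|\le r_0\}$ so that $\Phi=(u,w)$ becomes a bi-Lipschitz diffeomorphism of $\bbR^2$ with bounded second derivatives, uniformly in $T$. For $|w-w_*|\le r$, let
\[
G(w)=\frac1{\sqrt{\kappa^2+w^2}}\begin{pmatrix}\kappa^2+w^2&0\\ w\beta(w)&\kappa\beta(w)\end{pmatrix}.
\]
For other $w$, use the value at the nearest endpoint of that interval. The \emph{reference chain} $(\tilde u_i,\tilde w_i)$ has increments $\sqrt\Delta\,G(\tilde w_i)\xi_{i+1}$, with independent standard normal $\xi_i$. On $\calO_r$, the matrices $\nabla\Phi\nabla\Phi^\top$ and $GG^\top$ differ by at most $K\Delta$.

Consider one true step from $x\in\calO_r$ to $x_1$. Put $\zeta=(x_1-x)/\sqrt\Delta$ and $\zeta^*=\nabla\Phi(x)^{-1}\{\Phi(x_1)-\Phi(x)\}/\sqrt\Delta$. Then $|\zeta^*|\asymp|\zeta|$ and $|\zeta^*-\zeta|\le K\sqrt\Delta|\zeta|^2$. The drift is bounded on $\calO_r$, and $\log\det\nabla\Phi$ is Lipschitz. Hence the density $f$ of $\Phi(x_1)$ and the reference transition density $\tilde f$ satisfy
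\[
|\log(f/\tilde f)|\le K\sqrt\Delta\,(1+|\zeta|^3).
\]
The moments of $\zeta$ are bounded under both densities. Since $(f^{1/2}-\tilde f^{1/2})^2\le(f+\tilde f)\log^2(f/\tilde f)$, the Hellinger affinity of the two steps is at least $1-K\Delta$.

Stop both chains when they leave $\Phi(\calO_r)$. The stopped paths have affinity at least $(1-K\Delta)^n$, and so total variation distance at most $K\sqrt{n\Delta}$. From $\calO_r^-$, the true chain leaves $\calO_r$ within $n$ steps with probability at most $K\sqrt{n\Delta}/r$, by Doob's inequality. The unstopped path laws are therefore within $K\sqrt{n\Delta}/r$ in total variation.

Start the reference chain at $\Phi(x)$. It now suffices to construct $\tilde w'$ on the same space, satisfying the required conclusion, such that the law of $(\tilde u,\tilde w')$ has Kullback--Leibler divergence at most $K\mathcal E$ from the reference chain started at $\Phi(x')$. Pinsker's inequality and two maximal couplings then give the lemma.

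We bound this divergence as follows. Suppose that, given the joint past, a step is Gaussian with mean $a$ and covariance $\Delta G_1G_1^\top$, while the reference step has mean zero and covariance $\Delta G_2G_2^\top$. If $G_1$, $G_2$ and their inverses are bounded, the divergence of the step is at most
\begin{equation}\label{eq:KL}
K(|G_1-G_2|^2+|a|^2/\Delta).
\end{equation}
By the chain rule and convexity, the path divergence is at most the sum of the expectations of \eqref{eq:KL}.

\emph{Step 2: the shift.} For (a), take $\tilde w_i'=\tilde w_i+\delta_i$. Since $G$ is Lipschitz, \eqref{eq:KL} gives the required bound.

\emph{Step 3: the mirror image.} Let $G^-$ be defined as $G$ is, with $\beta(-w)$ in place of $\beta(w)$. A comparison of covariances shows that the map $(u,w)\mapsto(u,-w)$ takes the reference chain to the chain with coefficient $G^-$. Write $g$ and $g^-$ for the second rows of $G$ and $G^-$. With $\lambda=r\sqrt\Delta$, define
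\[
\hat w_0=-w(x'),\qquad D_i=\hat w_i-\tilde w_i,\qquad \hat w_{i+1}=\hat w_i+\sqrt\Delta\,g^-(\hat w_i)\xi_{i+1}-\lambda D_i,
\]
and set $\tilde w'=-\hat w$. Because $\beta(w)-\beta(-w)=2\beta_1w$, we have $|g^-(\hat w_i)-g(\tilde w_i)|\le K(|D_i|+|\beta_1|r)$. Since $\Delta/\lambda\le\Delta^{1/4}$, for large $T$ we get
\[
\bbE D_{i+1}^2\le\{(1-\lambda)^2+K\Delta\}\,\bbE D_i^2+K\Delta\beta_1^2r^2\le(1-\lambda)\,\bbE D_i^2+K\Delta\beta_1^2r^2 .
\]
Iterating from $D_0^2\le4\sqrt\Delta$ gives
\begin{equation}\label{eq:D}
\bbE D_i^2\le4(1-\lambda)^i\sqrt\Delta+K\beta_1^2r\sqrt\Delta .
\end{equation}

A step of $(\tilde u,\hat w)$ differs from a step of the $G^-$ chain in two ways. Its second coordinate has mean $-\lambda D_i$, and the upper-left entry of its coefficient is evaluated at $\tilde w_i$ rather than $\hat w_i$. That entry is $\sqrt{\kappa^2+w^2}$, whose Lipschitz constant on $[-r,r]$ is at most $r/\kappa$. So \eqref{eq:KL} is at most $K(r^2+\lambda^2/\Delta)D_i^2=2Kr^2D_i^2$.

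By \eqref{eq:D}, the path divergence is at most $K(r+\beta_1^2nr^3\sqrt\Delta)$. Finally, $\tilde w_n+\tilde w_n'=-D_n$, and \eqref{eq:D} gives $\bbP(|D_n|>\Delta^{1/5})\le K\Delta^{1/10}$. This proves (b).
\end{proof}

\subsection{The lower bounds}\label{app:lower}

Fix a small $\tau_0\le1/4$, and consider periods $t$ with $\tau_0/2\le1-t\Delta\le\tau_0$. These form a positive fraction of all periods. By Lemma \ref{lem:reduce}, it suffices to prove the claimed lower bounds, for each such $t$ and every permitted $q_t$, for
\[
\mathcal R=\bbE\{(\tQ_t-q_t)^2\,\one(X_t\in\calO_{r_0})\}.
\]
By Gaussian regression and Markov's inequality, we can fix $M$ such that
\begin{equation}\label{eq:past}
\bbP(\|\ol X_s\|\le M\mid X_s=x)\ge1/2\qquad\text{for all }s\text{ and all }x\in\calO_{r_0}.
\end{equation}

On bounded sets, the level curves of $u$ have slope $dy/dz$ within $K\Delta$ of $-w/\kappa$. Choose $r_0$ and $\tau_0$ small. By Lemma \ref{lem:Q} and the choice of $w_*$, the derivative of $\tQ_t$ along a level curve joining two points of $\calO_{r_0}$ then has constant sign. It is bounded away from zero when $\|\ol x_t\|$ is bounded.

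Now take two paths that agree through period $t-n$, with $\|\ol x_{t-n}\|\le M+1$, and that lie in $\calO_{r_0}$ with equal scores from then on. Move the endpoint along its level curve, and then change the rest of the path. Lemma \ref{lem:Q} and \eqref{eq:level} give
\begin{equation}\label{eq:sep}
|\tQ_t(\ol x_t)-\tQ_t(\ol x'_t)|\ge c|w_t-w_t'|-Kn\Delta\max_s|w_s-w_s'| .
\end{equation}
When $d=2$, neither the last term nor the conditions on the past are needed.

We use the following two-point bound. Suppose that, with probability at least $1/2$, two coupled continuations end in $\calO_{r_0}$, give the same $q_t$, and give values of $\tQ_t$ at distance at least $\delta$. Then their conditional risks sum to at least $\delta^2/4$. Below, $\epsilon$ is a sufficiently small constant, chosen after $r_0$, $\tau_0$ and $M$.

\medskip\noindent\emph{Full history, Case I.} Take $n=\lceil\sqrt T\rceil$. By \eqref{eq:past}, the event $\{X_{t-n}\in\calO_{r_0}^-,\ \|\ol X_{t-n}\|\le M\}$ has probability at least $c$. Condition on such a past. Apply Lemma \ref{lem:couple}(a) with $x'=x$, $r=r_0$ and $\delta_i=\epsilon T^{-1/4}i/n$. Then $\mathcal E\le K\epsilon^2$, so \eqref{eq:sep} and the two-point bound give $\mathcal R\ge cT^{-1/2}$.

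\medskip\noindent\emph{Full history, Cases II and III.} Take $r=\epsilon T^{-1/10}$ in Case II and $r=\epsilon$ in Case III. Put $n_0=\lceil\epsilon^2r^2T\rceil$, $\tau=n_0\Delta$ and $t_1=t-2n_0$. Let $\nu$ be the first period $s\ge t_1$ with $|w_s|\le\Delta^{1/4}$. We claim that
\begin{equation}\label{eq:hit}
\bbP(\nu\le t-n_0,\ X_\nu\in\calO_r^-,\ \|\ol X_\nu\|\le M+1)\ge c\sqrt\tau .
\end{equation}
By \eqref{eq:past}, the event $\{|y_{t_1}|\le1/2,\ 0\le z_{t_1}-z_*\le\sqrt\tau,\ \|\ol X_{t_1}\|\le M\}$ has probability at least $c\sqrt\tau$. Given such a past, $z_{t_1+n_0}-z_*$ is Gaussian, with mean at most $\sqrt\tau+K\tau$ and variance within $K\tau^2$ of $\tau$. It is therefore negative with probability at least $1/10$. With probability at least $19/20$, during these $n_0$ steps $X$ moves by at most $1/2$ and no increment of $w$ exceeds $\Delta^{1/4}$ in modulus. Together these events imply the event in \eqref{eq:hit}, which proves the claim.

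Condition on the past at the stopping time $\nu$, on the event in \eqref{eq:hit}. Apply Lemma \ref{lem:couple}(b) with $x'=x=X_\nu$ and $n=t-\nu\in[n_0,2n_0]$. We have $\sqrt{n\Delta}/r\le K\epsilon$. The term $\beta_1^2nr^3\sqrt\Delta$ is at most $K\epsilon^7$ in Case II and is zero in Case III. So the coupling fails with probability at most $1/4$.

The conditional variance of $z_t$ is at least $c\tau$. Hence $|w_t|\ge c_1\sqrt\tau$ with probability at least $3/4$, where $c_1$ does not depend on $\epsilon$. With probability at least $1/2$, the coupling therefore succeeds and
\[
|w_t-w_t'|\ge2c_1\sqrt\tau-\Delta^{1/5}\ge c_1\sqrt\tau .
\]
The last term in \eqref{eq:sep} is at most $K\tau r$, which is negligible against $\sqrt\tau$ for small $\epsilon$. The conditional risk is thus at least $c\tau$, and \eqref{eq:hit} gives $\mathcal R\ge c\tau^{3/2}$. This is of order $T^{-3/10}$ in Case II and of order one in Case III. Theorem \ref{thm:main} is proved.

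\medskip\noindent\emph{Shortened history: the cumulative sum.} Let $d=2$, $m\le T/4$ and $t_0=t-m\ge T/2$. The first entry of \eqref{eq:design} is equivalent to $\Gamma=\Delta\sum_{s<t_0}H(u_s)$. We claim that the law of $(\Gamma,X_{t_0})$ dominates a constant multiple of Lebesgue measure on $\mathcal I\times\calO_{r_0}$, for a fixed unit interval $\mathcal I$.

Let $\mathbf v$ be the path with $y$-coordinate $(1/4-|s\Delta-1/4|)_+$ in period $s$ and with $z$-coordinate zero. Let $\Pi$ be the precision matrix of $\ol X_{t_0}$, and let $B_X$ be the drift matrix of $X$. Then
\[
\mathbf v^\top\Pi\mathbf v=\Delta^{-1}\sum_{s<t_0}|\mathbf v_{s+1}-\mathbf v_s-\Delta B_X\mathbf v_s|^2\asymp1,
\]
where the lower bound comes from the periods with $s\Delta$ below a small constant. Gaussian projection gives $\ol X_{t_0}=\ol X{}^\circ+\Theta\mathbf v$. Here $\Theta$ is centered normal, independent of $\ol X{}^\circ$, with variance $(\mathbf v^\top\Pi\mathbf v)^{-1}$, and $X^\circ_{t_0}=X_{t_0}$.

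Given $X_{t_0}=x\in\calO_{r_0}$, we have $\|\ol X{}^\circ\|\le K$ with probability at least $1/2$. On that event, $\Gamma$ is a $K$-Lipschitz function of $\Theta$, and $\Gamma(0)\ge-K_1$ for a constant $K_1$. Since $H(u)\le u$ and $\partial_yu\ge\kappa$, we also have $\Gamma(\Theta)\le K+c\Theta$ for $\Theta\le0$. So $\Gamma$ covers $\mathcal I=[-K_1-1,-K_1]$ as $\Theta$ ranges over a fixed bounded interval. On that interval the density of $\Theta$ is bounded below, and the preimage of a Borel set $E\subset\mathcal I$ has measure at least $|E|/K$. This proves the claim.

By the Markov property, $\mathcal R$ is consequently at least a constant times the Lebesgue integral of the conditional risk given $(\Gamma,u_{t_0},w_{t_0})$ over the box
\[
\Gamma\in\mathcal I,\qquad|u-u(0,z_*)|\le\kappa/2,\qquad|w-w_*|\le r/2 .
\]
For $r_0$ small, the corresponding starting points lie in $\calO_r^-$. Two continuations with the same $\Gamma$ and the same scores from $t_0$ onward give the same $q_t$. We may therefore pair starting points by a translation or reflection of $w$, both of which preserve Lebesgue measure.

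\medskip\noindent\emph{Shortened history, Case I.} Let $m\le\sqrt T$, $r=r_0$ and $\delta=\epsilon/\sqrt m$. Pair $w$ with $w+\delta$ for $|w-w_*|\le r_0/4$. Lemma \ref{lem:couple}(a) with $n=m$ and $\delta_i=\delta$ has $\mathcal E=\epsilon^2$. Hence $\mathcal R\ge c/m$.

\medskip\noindent\emph{Shortened history, Case II.} Let $\sqrt T\le m\le\epsilon^2T^{4/5}$ and $r=\epsilon(\sqrt T/m)^{1/3}$. Pair $w\in[r/4,r/2]$ with $-w$, and apply Lemma \ref{lem:couple}(b) with $n=m$. Here
\[
r\le\epsilon,\qquad nr^3\sqrt\Delta=\epsilon^3,\qquad n\Delta/r^2\le\epsilon^{4/3},\qquad\Delta^{1/5}/r\to0 .
\]
With probability at least $1/2$, the coupling succeeds and $w_t\ge r/8$, so that $|w_t-w_t'|\ge r/8$. The two conditional risks then sum to at least $cr^2$. The set of starting points has measure at least $cr$, so $\mathcal R\ge cr^3$, which is of order $\sqrt T/m$.

Finally, $V_{T,m}(e)$ is nonincreasing in $m$ and is at least $V_T(e)$. Monotonicity covers $m<\sqrt T$ in Case II. Theorem \ref{thm:main} covers $m>\sqrt T$ in Case I, $m>\epsilon^2T^{4/5}$ in Case II, and all $m$ in Case III. This completes the proof of Theorem \ref{thm:lags}. \qed

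\end{document}
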